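# A Short Proof of the Iteration Bound for the Generalized Homogeneous and Self-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Xu and Ye on the generalized homogeneous and self-dual (HSD) algorithm for linear programming. For integer data of length $L$ with $n$ variables, and for any neighborhood radius $\beta\in(0,1)$, their algorithm followed by one orthogonal projection gives a strictly complementary solution of the homogeneous model in $O(\frac{\sqrt n}{\beta(1-\beta)}L)$ iterations. This holds from the standard initial point, and from any point of the neighborhood with bit length $O(L)$. Other initial points in the neighborhood add an explicit logarithmic term. Termination follows from one comparison: an iterate with average complementarity $\mu$ is within $O(\mu)$ of a solution, while one member of each complementary pair is $\Omega(\sqrt\mu)$. The existence of a strictly complementary solution is not used.

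**Key words:** Linear programming, homogeneous and self-dual model, strict complementarity, finite termination

## 1 Introduction

We study the pair of linear programs

$$
\begin{array}{lll}
(LP)&\text{minimize } c^Tx&\text{subject to } Ax=b,\ x\ge0,\\
(LD)&\text{maximize } b^Ty&\text{subject to } A^Ty+z=c,\ z\ge0,
\end{array}
$$

where $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^n$ have total bit length $L$. Nothing is assumed about feasibility or the rank of $A$. Products and quotients of vectors are taken componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm.

Ye, Todd and Mizuno [17] solved this pair in $O(\sqrt nL)$ iterations by means of a self-dual embedding. Xu, Hung and Ye [14] restated their method in terms of a homogeneous linear feasibility model. To write that model compactly, let $N=n+1$ and

$$
u=\begin{pmatrix}x\\ \tau\end{pmatrix},\quad v=\begin{pmatrix}z\\ \kappa\end{pmatrix},\quad w=(y,u,v),\quad
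M=\begin{pmatrix}0&A&-b\\-A^T&0&c\\ b^T&-c^T&0\end{pmatrix}.
$$

Define the matrix $R$ by $Rw=M\binom yu-\binom0v$. Up to signs, $Rw$ lists the primal, dual and gap residuals. The model is

$$
(HLF)\qquad Rw=0,\quad u\ge0,\quad v\ge0 .
$$

Since $M$ is skew-symmetric, every vector $p=(p_y,p_u,p_v)$ satisfies

$$
Rp=0\quad\Longrightarrow\quad p_u^Tp_v=0. \tag{1}
$$

Hence every solution of (HLF) has $uv=0$. It is *strictly complementary* if also $u+v>0$.

Xu and Ye [15] generalized the algorithm of [14]. Their main result [15, Theorem 5] is an $O(\frac{\sqrt n}{\beta(1-\beta)}L)$ iteration bound for every neighborhood radius $\beta\in(0,1)$. Their proof combines an identity quoted from [14], a step-size estimate, a continuity argument and an optimization of the parameters. It does not carry out the passage from a small gap to an exact solution, which rests on earlier work [8, 17].

That passage is a substantial part of a complete proof, even in the elementary treatments of Roos, Terlaky and Vial [12], Terlaky [13], and Mehlhorn and Saxena [5]. It usually has four stages:

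1. Prove or quote the existence of a strictly complementary solution [2].
2. Bound the positive entries of such a solution from below.
3. Compare the iterate with it, to separate large variables from small ones.
4. Estimate the perturbation caused by rounding the small variables to zero.

In this paper the first three stages are replaced by one error bound, and the fourth becomes immediate. Because (HLF) is a linear system, an iterate is within $O(\mu)$ of *some* solution. The larger member of each pair $u_i,v_i$ is $\Omega(\sqrt\mu)$, so it is still positive in that solution. By (1) its partner is zero there. Thus the nearby solution is automatically strictly complementary. The analysis of one iteration also shortens, once the step is written as a scaling of $w$ plus a vector in the null space of $R$.

The tools are known, and we prove each in the form needed. The error bound is Hoffman's [3], with a standard Carathéodory-type proof. The scale $\sqrt\mu$ is familiar from degenerate complementarity problems; see Monteiro and Wright [10], who also use Hoffman's bound. Termination by projection is due to Ye [16] and Mehrotra and Ye [6], and is used in [17]. The estimate of the second-order term goes back to [4, 9], and the sign argument that replaces continuity appears in [5]. Null-space directions for homogeneous models appear in [1, 11, 15], and Mizuno and Todd [7] relate the methods of [11] and [17]. Our contribution is the shorter route through these tools.

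Two conventions are implicit in [15]. First, the iterates have $u,v>0$ and so never solve (HLF) exactly; as in [17], the solution is produced by a final projection. Second, a bound in terms of $L$ alone presumes that the initial point is of moderate size. We give a bound for every initial point in the neighborhood, and Section 4 shows that its dependence on that point cannot be removed.

## 2 The generalized HSD algorithm

For $0<\beta<1$, define

$$
\mu=\frac{u^Tv}{N},\qquad \sigma=\frac{\|uv-\mu e\|}{\mu},\qquad
\mathcal N(\beta)=\{w:\ u>0,\ v>0,\ \sigma\le\beta\}.
$$

The neighborhood in [15] also requires the residual to be a multiple of the initial one. Lemma 2 shows that the iterates have this property. The parameters $\gamma,\eta,\alpha$ are those of [15, Theorem 5]:

$$
\gamma=\Big(\frac{\sqrt N}{\beta}+1\Big)(\gamma+2\eta-1)>0,\qquad
\alpha=\frac1\gamma\min\Big\{\frac{\sqrt N+\beta}{\sqrt N+2\beta},\ \frac{1-\beta}{2\beta}\Big\}. \tag{2}
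$$

**Generalized HSD algorithm.** Start from $w^0\in\mathcal N(\beta)$. Given the current point $w$:

1. Find any solution $d=(d_y,d_u,d_v)$ of
$$
Rd=-\eta Rw,\qquad vd_u+ud_v=\gamma\mu e-uv. \tag{3}
$$
2. Move to $w^+=w+\alpha\,[\,d+(1-\gamma-\eta)w\,]$.

**Lemma 1.** *If $u,v>0$, then (3) has a solution.*

**Proof.** For $d'=d+\eta w$, the system has the form $Rd'=0$, $vd'_u+ud'_v=h$. Eliminating $d'_v$ leaves

$$
(M+E)\binom{d'_y}{d'_u}=\binom{0}{h/u},\qquad E=\operatorname{diag}(0,v/u).
$$

If $\xi^T(M+E)=0$, then $\xi^TE\xi=0$, so the last $N$ entries of $\xi$ vanish. Every such $\xi$ is therefore orthogonal to the right-hand side, and the system is consistent.

Q.E.D.

Put $a=\alpha\gamma$ and $t=\alpha(\gamma+2\eta-1)$. By (2), $a$ is the minimum displayed there and $t=a\beta/(\sqrt N+\beta)$. Hence

$$
0<t<a<1,\qquad t\sqrt N=(a-t)\beta,\qquad a\beta\le\frac{1-\beta}2,\qquad t\ge\frac{\beta(1-\beta)}{4\sqrt N}. \tag{4}
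$$

**Lemma 2.** *If $w\in\mathcal N(\beta)$, then $w^+\in\mathcal N(\beta)$ and*

$$
Rw^+=(1-t)Rw,\qquad \mu^+=(1-t)\mu,\qquad \sigma^+\le(1-a)\sigma+a\beta/2 .
$$

**Proof.** Let $p=\alpha(d+\eta w)$ and $f=uv-\mu e$, so that $e^Tf=0$. The iteration reads

$$
w^+=(1-t)w+p,\qquad Rp=0,\qquad g:=vp_u+up_v=t\mu e-(a-t)f. \tag{5}
$$

This gives the formula for $Rw^+$. Multiplying out,

$$
u^+v^+=(1-t)\,[\,\mu e+(1-a)f\,]+p_up_v. \tag{6}
$$

Summing the entries of (6) and using (1) gives $\mu^+=(1-t)\mu$.

The two terms of $g$ are orthogonal, and by (4) each has norm at most $(a-t)\beta\mu$. Also $u_iv_i\ge(1-\beta)\mu$. Therefore

$$
\|p_up_v\|\le\sum_i\frac{(vp_u)_i^2+(up_v)_i^2}{2u_iv_i}
=\sum_i\frac{g_i^2}{2u_iv_i}
\le\frac{(a-t)^2\beta^2\mu}{1-\beta}\le\frac{a\beta}{2}\,\mu^+ . \tag{7}
$$

The first step uses $\|\cdot\|\le\|\cdot\|_1$ and the arithmetic-geometric mean inequality. The equality is (1). The last step uses $(a-t)\beta\le(1-\beta)/2$ and $a-t\le a(1-t)$.

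Now (6) gives $\sigma^+\le(1-a)\sigma+a\beta/2\le\beta$. In particular $u^+v^+>0$, so $u_i^+$ and $v_i^+$ have the same sign. That sign is positive, because $vu^++uv^+=(2-a-t)uv+a\mu e>0$.

Q.E.D.

## 3 Termination in $O(\frac{\sqrt n}{\beta(1-\beta)}L)$ iterations

Let $\ell=m+n+1$ be the number of rows of $R$, and set

$$
D=\prod_{i,j}(1+|R_{ij}|),\qquad H=\ell D .
$$

A determinant is bounded in absolute value by the product of the 1-norms of its rows. So every minor of $R$ is an integer of absolute value at most $D$.

**Lemma 3** (Hoffman's bound). *For every $w$ with $u,v\ge0$, there is a solution $w^*$ of (HLF) with $\|w-w^*\|\le H\|Rw\|$.*

**Proof.** We use induction on the number of positive entries of $(u,v)$. The vector $Rw$ lies in the span of the columns of $R$ that belong to $y$ and to these entries. Choose a basis of that span among these columns, and solve $Rq=Rw$ with $q$ supported on the basis. By Cramer's rule, $q$ has at most $\ell$ nonzero entries, each of size at most $D\|Rw\|_1$. Hence $\|q\|\le H\|Rw\|$.

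Take the largest $\lambda\in[0,1]$ for which $w'=w-\lambda q$ has $u',v'\ge0$. If $\lambda=1$, as is the case when $u=v=0$, take $w^*=w'$. Otherwise $(u',v')$ has fewer positive entries, and $Rw'=(1-\lambda)Rw$. The solution $w^*$ given by induction for $w'$ satisfies

$$
\|w-w^*\|\le\lambda H\|Rw\|+(1-\lambda)H\|Rw\|=H\|Rw\|.
$$

Q.E.D.

Given $w$, call the larger of $u_i,v_i$ the *large* coordinate of pair $i$ and the other one the *small* coordinate, breaking ties arbitrarily. Let $F$ be the subspace of those vectors in the null space of $R$ whose small coordinates vanish. The final step of the algorithm returns the orthogonal projection $\bar w$ of $w$ onto $F$. This is one linear least-squares computation.

**Lemma 4.** *If $u,v>0$ and $\min_i u_iv_i>H^2\|Rw\|^2$, then $\bar w$ is a strictly complementary solution of (HLF).*

**Proof.** Let $\varepsilon=H\|Rw\|$. Each large coordinate of $w$ exceeds $\varepsilon$, so it is positive at every point within distance $\varepsilon$ of $w$.

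The solution $w^*$ of Lemma 3 is such a point. Since $u^*v^*=0$, its small coordinates vanish, that is, $w^*\in F$. Hence $\|w-\bar w\|\le\|w-w^*\|\le\varepsilon$, and $\bar w$ is also such a point. Its large coordinates are positive, its small coordinates are zero, and $R\bar w=0$.

Q.E.D.

**Theorem 5.** *Let (LP) have integer data of total bit length $L$. Then (HLF) has integer data of bit length $O(L)$, and $\ln H=O(L)$. Let $0<\beta<1$ and $w^0\in\mathcal N(\beta)$, and choose the parameters by (2). Then all iterates $w^k$ are defined and lie in $\mathcal N(\beta)$, and $\bar w^k$ is a strictly complementary solution of (HLF) whenever*

$$
k\ \ge\ \frac{4\sqrt{n+1}}{\beta(1-\beta)}\,\ln\Big(2+\frac{4H^2\|Rw^0\|^2}{\mu^0}\Big). \tag{8}
$$

*In particular, $O(\frac{\sqrt n}{\beta(1-\beta)}L)$ iterations suffice if $\|Rw^0\|^2/\mu^0\le2^{O(L)}$, with a constant independent of $\beta$. This condition holds for $(y^0,x^0,\tau^0,z^0,\kappa^0)=(0,e,1,e,1)$, and for every rational $w^0\in\mathcal N(\beta)$ of bit length $O(L)$.*

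**Proof.** Let $\theta=(1-t)^k$. By Lemmas 1 and 2, the iterates exist, stay in $\mathcal N(\beta)$, and satisfy

$$
Rw^k=\theta Rw^0,\qquad \mu^k=\theta\mu^0,\qquad
\sigma^k\le\frac\beta2+(1-a)^k\frac\beta2\le\frac{1+\theta}2 .
$$

By (4) and (8), $1/\theta\ge\exp(tk)\ge2+4H^2\|Rw^0\|^2/\mu^0$. Thus $\sigma^k\le3/4$, and

$$
\min_i u_i^kv_i^k\ \ge\ \frac{\theta\mu^0}{4}\ >\ \theta^2H^2\|Rw^0\|^2=H^2\|Rw^k\|^2 .
$$

So Lemma 4 applies.

It remains to count bits. Apart from fixed zero blocks, $R$ consists of two copies of $A,b,c$, up to sign and transposition, and $N$ entries $-1$. Since $N\le\ell\le L+1$, the data of (HLF) have length $O(L)$. Moreover $D\le2^{2L+N}$, so $\ln H=O(L)$.

The standard initial point has $\sigma^0=0$, $\mu^0=1$ and $\|Rw^0\|\le\sum_{i,j}|R_{ij}|\le D$. A rational initial point of length $O(L)$ has $\mu^0\ge2^{-O(L)}$ and $\|Rw^0\|\le D\|w^0\|\le2^{O(L)}$.

Q.E.D.

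The algorithm does not need to know $H$, since one can test any $\bar w^k$ by checking that its large coordinates are positive. The usual consequence for the original problems [15, 17] follows at once.

**Corollary 6.** *Under the hypotheses of Theorem 5 and for $k$ as in (8), the point $\bar w=\bar w^k$ yields either a strictly complementary optimal pair for (LP) and (LD), or a certificate that one of them is infeasible.*

**Proof.** If $\bar\tau>0$, then $(\bar y,\bar x,\bar z)/\bar\tau$ is feasible and strictly complementary, hence optimal. Otherwise $A\bar x=0$, $\bar x\ge0$, $A^T\bar y\le0$ and $b^T\bar y-c^T\bar x=\bar\kappa>0$. So either $b^T\bar y>0$ and (LP) is infeasible, or $c^T\bar x<0$ and (LD) is infeasible.

Q.E.D.

## 4 Special parameters and initial points

The choice $\eta=0$, $\gamma=1+\beta/\sqrt N$ satisfies (2) and gives the residual-free Newton system of [15, Section 4]. The choice $\eta=1-\gamma$, $\gamma=(\sqrt N+\beta)/(\sqrt N+2\beta)$ also satisfies (2) and gives the direction of [14].

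These two choices, and all others allowed by (2), generate the same sequence $(u^k,v^k)$. Indeed, the parameters enter (5) only through $a$ and $t$, which depend only on $n$ and $\beta$. Also, (5) determines $(p_u,p_v)$: apply the equality in (7) to the difference of two solutions, for which $g=0$.

Finally, the dependence of (8) on $w^0$ is necessary. Take $m=n=1$, $A=b=1$ and $c=0$, so that

$$
Rw=(x-\tau,\ -y-z,\ y-\kappa).
$$

Every solution of (HLF) has $z=\kappa=0$. For $\rho>1$, start from $y=0$, $x=\tau=1/\rho$, $z=\kappa=\rho$, which lies in every $\mathcal N(\beta)$. By Lemma 2, the $k$th iterate satisfies $z+\kappa=2\rho\theta$ and $xz+\tau\kappa=2\theta$, where $\theta=(1-t)^k$.

The iterate indicates the correct partition only if $x\ge z$ and $\tau\ge\kappa$. In that case

$$
2\theta\ge z^2+\kappa^2\ge2\rho^2\theta^2,
$$

so $(1-t)^k\le\rho^{-2}$. With $n$, $L$ and $\beta$ fixed, any termination rule that finds the partition by comparing $u_i$ with $v_i$ therefore needs $\Omega(\ln\rho)$ iterations. This is the order of growth in $\rho$ given by (8).
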